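# Strongly graded spike durations hide self-sustained activity in large dendritic arbors below an exact critical coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular automaton of Gollo, Kinouchi and Copelli, dendritic spikes of random duration allow a tree to sustain its own activity, which is monitored through the firing rate of the proximal site. When spikes last longer far from the soma, the branchlets that sustain the activity obey different rules from the one that reports it. We ask whether the report is faithful. For trees with branching number $k$, a large number $G$ of layers and a sufficiently strong gradient, we prove that it is not. Over an interval of couplings the unstimulated arbor stays active for a time stretched-exponential in its size, while the proximal rate vanishes at least as fast as a power of the size. This hidden phase ends exactly at coupling $1/k$. At that coupling the proximal rate is of order $G^{-1/2}$ for a linear gradient, and above it the rate is at least of order $(\log G)^{-2}$. We also obtain the exact amplitude of the square-root response at coupling $1/k$, for weak input that dominates the gradient.

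---

A dendritic arbor has no loops, so an excitable wave can keep it active only by turning back. Gollo, Kinouchi and Copelli [1] observed that spikes of random duration make this possible. Their simulations show a transition to self-sustained activity, at which the dynamic range peaks. In the more realistic version of their model, motivated by recordings from Purkinje cells, the mean spike duration grows with distance from the soma.

This graded version raises a question that the homogeneous one does not. Returning waves are most frequent near the tips. The order parameter, however, is the firing rate of the proximal site, around which spikes are almost stereotyped. Is the transition seen by the soma the same as the transition of the arbor?

Here we show that, for strong gradients and large trees, they are different transitions. We locate the somatic one exactly and determine the order of the firing rate there. No mean-field closure is used.

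## Results

Earlier analyses of this automaton rest on simulations and mean-field approximations [1–3]. For stereotyped spikes on a binary tree, the two-site approximation predicts a transition at coupling $1/2$. Ref. [3] rejected it, correctly, because such a tree cannot sustain activity. We find that this value becomes exact once the tips supply the activity. A square-root critical response is familiar from the mean-field theory of excitable networks [4].

The closest rigorous results concern the contact process, which has two transitions on an infinite homogeneous tree [5,6]. On finite trees its lifetime becomes long at the upper one [7,8]. Those proofs use monotonicity, which refractoriness destroys, since an extra wave can annihilate another. Lam and Nguyen [9] prove survival results for the continuous-time model with refractoriness, assuming large rates or unbounded degrees, by comparison with a smaller monotone process. Such a comparison discards some transmissions at every step, and so cannot reach the marginal coupling studied here.

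**Model.** The root (the proximal site) has $k+1$ daughters. Every other site above the last layer $G$ has $k\ge2$ daughters. The number of sites $N$ is of order $k^G$. Sites update in parallel:

- A quiescent site is excited by external input with probability $h$, and independently by each active neighbor with probability $p\in(0,1]$.
- An active site of layer $g$ stays active with probability $\varepsilon_g$, and otherwise becomes refractory.
- A refractory site stays refractory with probability $q\in[0,1)$, and otherwise becomes quiescent.

We consider the profiles

$$\varepsilon_g=a\,(g/G)^\nu,\qquad 0<a<1,\quad \nu>0 .$$

The graded model of Ref. [1] is the case $\nu=1$, $a=0.9\alpha$, with $p=p_\lambda$, $q=1-p_\gamma$ and $h=p_h$. As there, the initial states are independent and uniform.

Let $f(t)$ be the probability that the root is active at time $t$. The firing rate $F$ is the average of $f$ over any window of at least $G^2$ steps that starts after time $G^2$. Two quantities organize the results:

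$$p_*=\frac{1-a}{\sqrt k-a},\qquad \xi=G^{\nu/(1+\nu)} .$$

Positive constants $c,C$ depend only on $k,p,q,a,\nu$, and $G$ is always sufficiently large.

**Phases in the absence of input.**

**Theorem 1.** *Let $h=0$ and $p>p_*$. With probability at least $1-e^{-N^c}$, activity survives until time $e^{N^c}$. At each time up to $e^{N^c}$, every site of some layer $g\ge G/2$ is active with probability at least $c$. For windows ending before that time,*

$$\begin{aligned}
&F\le N^{-c} &&\text{if } p<1/k,\\
&c/\xi\le F\le C/\xi &&\text{if } p=1/k,\\
&F\ge c\,(\log G)^{-2} &&\text{if } p>1/k .
\end{aligned}$$

All three cases occur when $p_*<1/k$, that is, when $a>\sqrt k/(\sqrt k+1)$. This is what we mean by a strong gradient. For the binary tree of Ref. [1] it holds whenever $\alpha\ge0.66$. At $\alpha=1$, the hidden phase contains all couplings $0.195\le p<0.5$. Its upper end depends on neither the profile nor the refractory period.

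The length $\xi$ has a simple heuristic meaning. At $p=1/k$, the convergence of branches exactly offsets transmission failures. Long spikes add a gain of order $\varepsilon_g$ per layer, and collisions limit the density of waves to the same order. The density needs about $1/\varepsilon_g$ layers to adjust, so it stops following the profile where $1/\varepsilon_g\approx g$, which gives $g\approx\xi$. This is the reasoning of the spatial Kibble–Zurek mechanism [10,11]. Theorem 1 proves its prediction for this automaton.

**Response to weak input.** The next two results hold for gradients of any strength $a\in(0,1)$.

**Theorem 2.** *If $p<1/k$, then $F\le Ch+N^{-c}$. If $p=1/k$, there are $\eta,h_0>0$ such that, for $N^{-\eta}\le h\le h_0$,*

$$c\,(\sqrt h+1/\xi)\le F\le C\,(\sqrt h+1/\xi). \tag{1}$$

*If also $p_*<1/k$, then (1) holds for all $0\le h\le h_0$, for windows ending before time $e^{N^c}$.*

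A linear gradient thus acts on the soma like an additional input of order $1/G$. Between $h=N^{-\eta}$ and $h=1/G$, a number of decades proportional to $G$, the critical response changes by at most a constant factor.

Above this plateau the response can be computed exactly. Set $r_i=1-q^{i-1}$ for $i\ge2$ and $r_i=0$ for $i\le1$. With $p=1/k$, define

$$U_i=\frac{(1-p)r_i}{1-pr_i},\qquad D_i=1-p+p\,r_{i-2}D_{i-2},\qquad \Lambda=\sum_{i\ge0}(1-U_iD_i).$$

The number $\Lambda$ is the mean time for which one wave blocks a path to the soma.

**Theorem 3.** *Let $p=1/k$. If $h\to0$ and $h\xi^2\to\infty$, then*

$$\frac{F}{\sqrt h}\longrightarrow\frac{k+1}{k}\sqrt{\frac{2k}{(k-1)(1+2\Lambda)}} .$$

For the values $k=2$ and $q=1/2$ of Ref. [1], this gives $\Lambda\simeq5.400$ and $F\simeq0.873\sqrt h$.

## Discussion

Sustaining activity and delivering it to the soma are separate tasks. The first involves round trips, and our sufficient condition for it is that a spike cross a distal edge with probability above $1/\sqrt k$. The second involves one-way trips, and its threshold is $1/k$ on proximal edges. For the homogeneous contact process, the one-way threshold comes first. A strong gradient reverses the order, so a silent soma does not imply a silent arbor.

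The theorems concern large $G$. They do not describe the exponent $0.11$ measured in Ref. [1] at $G=10$ and $p=0.85$. We do not claim that $p_*$ is the true onset of self-sustained activity. Nor do we prove that $\xi F$ converges at $p=1/k$, or that $F$ stays bounded away from zero for $p>1/k$.

## Methods

**Slices and drives.** Write $|x|$ for the layer of $x$ and $\mathcal T_x$ for its subtree. "Above" means toward the root. To each site and time attach independent coins that decide its update: persistence, recovery, input, and transmission from each neighbor. A transmission is *forward* if it goes from daughter to mother, and *backward* otherwise.

Assign the point $(x,t)$ to *slice* $u=t+|x|$. The update of $x$ in slice $u$ uses its own state in slice $u-1$, its daughters' states in slice $u$, and its mother's state in slice $u-2$. A forward wave therefore stays in one slice. Let $\mathcal F_u$ be generated by the initial state and the coins of slices up to $u$.

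We say that $x$ *emits* if it is active by persistence, by input, or by forward transmission. An active site that does not emit was excited by its mother, which has had no time to recover. Hence only emitting sites can excite their mothers. For $u>G$, the probability $\psi_x=P(x\text{ emits in slice }u\mid\mathcal F_{u-1})$ thus obeys exactly

$$\psi_x=\begin{cases}\varepsilon_{|x|}&\text{if $x$ is active in slice } u-1,\\ 0&\text{if it is refractory},\\ 1-(1-h)\prod_y(1-p\psi_y)&\text{if it is quiescent},\end{cases}\tag{2}$$

where $y$ runs over the daughters.

A *drive* of $\mathcal T_v$ is any rule that decides whether the mother of $v$ counts as active for the update in slice $u$. It may use the initial state of $\mathcal T_v$, the coins of $\mathcal T_v$ in earlier slices, and independent randomness, which we include in $\mathcal F_0$. It is *silent* in a slice if it declares the mother inactive. The rest of the tree is one example of a drive.

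Under any drive, the state of $(x,t)$ depends only on those coins $(z,t')$ of $\mathcal T_v$ with $t'+d(z,x)\le t$. Conditioning on the past up to a given time leaves a driven subtree. In place of monotonicity, we use bounds valid for all drives, together with the following lemma.

**Lemma 1.** *Let $y$ range over distinct sites of one layer, whose subtrees have independent initial states. Let $W_y\ge0$ be a function of the coins and states of $\mathcal T_y$ up to a fixed slice. Then*

$$E\prod_yW_y\le\prod_y\sup_{\text{drives}}EW_y .$$

*Proof.* Define $V_y(u)$ by backward induction from $W_y$: it is the larger, over the two choices of drive in slice $u+1$, of the conditional means of $V_y(u+1)$. Then $EV_y(0)$ is the supremum above. Given $\mathcal F_u$, the next drives are known and the next coins of the subtrees are independent. Hence $\prod_yV_y(u)$ is a supermartingale. ∎

**Propagation along a path.**

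**Lemma 2.** *Let $x_0,\dots,x_n$ be a path in a driven subtree, with persistence probabilities at least $\varepsilon>0$. Let $L_0,L\ge1$. From any state with $x_0$ active, $x_n$ is active exactly $n+L_0+L$ steps later with probability at least*

$$b=(1-q^{L_0})^n\,\varepsilon^{L_0+L}\binom{n+L-2}{n-1}p^n(1-p)^{L-1}. \tag{3}$$

*Proof.* At stage $s$, examine $x_i$ at time $s+i$, having revealed the coins $(z,t')$ with $t'+d(z,x_n)\le s+n$. Condition on the recovery coins, and suppose that each of $x_1,\dots,x_n$ has a successful one in stages $1,\dots,L_0$. This has probability $(1-q^{L_0})^n$.

Let $J_s$ be the largest active index at stage $s$. Require that $x_{J_s}$ persist for each $s<L_0+L$, at a conditional cost of at least $\varepsilon$ per stage. Then $J_s$ never decreases, and from stage $L_0$ on all sites beyond it are quiescent.

In each of the next $L$ stages, $J_s$ therefore advances at least by a run of fresh successful transmission coins, until it reaches $n$. It reaches $n$ if the $n$th success is preceded by exactly $L-1$ failures. This gives (3). ∎

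Taking $L_0=L=1$ gives $b\ge c^n$ for fixed $\varepsilon$. Summing (3) over $L$ gives $(1-q^{L_0})^n\varepsilon^{L_0+1}\tau(\varepsilon)^n$, where

$$\tau(\varepsilon)=\frac{p}{1-(1-p)\varepsilon}.$$

The terms are proportional to a negative binomial law of variance $O(n)$, so the largest is at least $c/\sqrt n$ times their sum. For any $\tau'<\tau(\varepsilon)$ and large $n$, we can thus arrange $b\ge\tau'^n$.

**Self-sustained activity.** The condition $p>p_*$ is equivalent to $k\tau(a)^2>1$. Choose $\varepsilon<a$ with $k\tau(\varepsilon)^2>1$, and $\sigma\in(0,1/2]$ such that $\varepsilon_g\ge\varepsilon$ for $g\ge(1-\sigma)G$. We work in these layers, with arbitrary $h$. Fix $n$ and $D=n+L_0+L$ so that $k^nb^2\ge4$.

Let $\rho(H,t)$ be the least probability that an initially active site, with at least $H$ layers below it, is active at time $t$. The infimum is over initial states and drives. Then $\rho(H,t)\ge\varepsilon^t$ and $\rho(H,t+t')\ge\rho(H,t)\rho(H,t')$. We adapt Pemantle's down-and-back recursion [5] to show

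$$\rho(H+n,t+2D)\ge2\min\{\rho(H,t),k^{-n}\}. \tag{4}$$

Let $z$ denote the minimum. At time $D$, the number $Z$ of active descendants at distance $n$ has mean at least $k^nb$. By Lemma 1, one of them is active $t$ steps later with conditional probability at least $1-(1-z)^Z\ge zZ/2$. The trip back costs a factor $b$, which proves (4).

Put $\rho_0=\min\{k^{-n},\varepsilon^{2D}\}$ and $j_0=\lceil\log_2(1/\rho_0)\rceil$. Let $T(H)$ be the time up to which $\rho(H,\cdot)\ge\rho_0$. By (4), $T(H+n)\ge T(H)+2D$. Once $T(H)\ge2Dj_0$, start from the bound $\rho_0^2$ for $t\le2T(H)$ and apply (4) $j_0$ times. This gives $T(H+j_0n)\ge2T(H)$, and hence $T(H)\ge e^{cH}$.

Take $v$ in layer $G-\lfloor\sigma G\rfloor$, under any drive. Let $S$ be its set of descendants at distance $j=\lfloor\zeta G\rfloor$, with $\zeta<\sigma/2$ small. Divide time into epochs of length $T=\lfloor e^{c'G}\rfloor$, where $2T\le T(\lfloor\sigma G/3\rfloor)$. Call a site *busy* in an epoch if it is active at least $\rho_0T/2$ times.

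If $y\in S$ is active in one epoch, its expected number of active times in the next is at least $\rho_0T$. It is then busy in that epoch with probability at least $\rho_0/2$. By Lemma 1,

$$P(\text{each site of $S$ is active in one epoch, and none is busy in the next})\le(1-\rho_0/2)^{|S|}.$$

Likewise, no site is busy in the first epoch with probability at most $(1-\rho_0/6)^{|S|}$.

Conversely, a busy site makes at least $cT/j$ successive attempts to activate any other site of $S$ within the epoch. By Lemma 2, each succeeds with conditional probability at least $c^j$. So

$$P(\text{some site of $S$ is busy in an epoch, and another is never active in it})\le|S|^2(1-c^j)^{cT/j}.$$

For small $\zeta$, all these bounds are at most $e^{-N^c}$. After reducing $c$, a union bound shows that, with probability at least $1-e^{-N^c}$, every site of $S$ is active in every epoch until beyond time $e^{N^c}$. Each is therefore active at any given time up to $e^{N^c}$ with probability at least $\rho_0/3$. This proves the first two assertions of Theorem 1.

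By Lemma 2, $v$ itself is active with probability at least $c^j$ at each time in $[G,e^{N^c}]$. This exceeds $N^{-\eta}$ for any prescribed $\eta>0$, provided $\zeta$ is small.

**Attenuation below $1/k$.** Let $I_g(t)$ and $J_g(t)$ be the probabilities that a site of layer $g$ emits and is active, respectively, with the convention $I_g(0)=1$. For $g\ge1$,

$$I_g(t)\le h+\varepsilon_gJ_g(t-1)+kp\,I_{g+1}(t-1),\qquad J_g(t)\le I_g(t)+pJ_{g-1}(t-1).$$

At the root, $J_0(t)\le h+(k+1)pI_1(t-1)$.

If $kp<1$, choose $\lambda>1$, $z\in[3/4,1)$, $\delta>0$ and $C_0$ with $(kp\lambda+3a\delta^\nu)/z\le1-1/C_0$. Set

$$B_g(t)=C_0h+\lambda^g(\lambda^{-\delta G}+z^t).$$

The bounds $I_g\le B_g$ for $g\ge1$ and $J_g\le3B_g$ for $g\ge0$ are trivial when $t=0$ or $g\ge\delta G$. Elsewhere they follow by induction on $t$. Thus $f(t)\le Ch+N^{-c}$ for $t\ge G^2$, which proves both statements about $p<1/k$.

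**Amplification at and above $1/k$.** Let $p\ge1/k$, and assume that $p>p_*$ or $h\ge N^{-\eta}$. Let $\pi_g$ be the least probability, over drives, that a site of layer $g$ is active in a given slice.

Some layer $g_0\ge G/2$ has $\pi_{g_0}\ge cN^{-\eta}$. For $p>p_*$ this was just shown. For $h\ge N^{-\eta}$, a site in any state is active two steps later with probability at least $\varepsilon_{g_0}^2(1-q)h$.

The recursions below have $O(G)$ steps, each of which advances the slice by $O(1)$. Their conclusions therefore hold in all slices $u\ge CG$, up to $e^{N^c}$ when we rely on $p>p_*$.

Lemmas 1 and 2 give $\pi_g\ge b\,[1-(1-\pi_{g+n})^{k^n}]$. Hence

$$\pi_g\ge\min\{b/2,\;2\pi_{g+n}\}\qquad\text{whenever } k^nb\ge4. \tag{5}$$

Fix $\delta\in(0,1/8)$. Since $k\tau(a\delta^\nu)>1$, we may use (5) in layers $g\ge\delta G$ with constant $n$ and $b$. At least $G/(4n)-1$ doublings fit between $g_0$ and $G/4$, and fewer than $n$ leftover layers cost a constant factor. For small $\eta=\eta(\delta)$, therefore,

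$$\pi_g\ge c\qquad(\delta G\le g\le G/4). \tag{6}$$

Now let $p>1/k$. In (3), take $\varepsilon=aG^{-\nu}$, $L=1$, a fixed $L_0$ with $kp(1-q^{L_0})>1$, and $n=\lceil C\log G\rceil$. Then (5) and (6) give $\pi_g\ge G^{-C}$ for $1\le g\le G/4$.

To improve this at the root, let $n_1=\lceil C'\log G\rceil$ and $L_1=\lceil C'\log n_1\rceil$, with $C'$ large. Give each layer $g\le n_1$ the window of slices $[u-(n_1-g)(L_1+1),\,u]$. Call a site *quick* if its recovery coins never fail $L_1$ times in a row within the root's window. This has probability $1-o(1)$.

Call a site *open* if the forward coin to its mother succeeds in the first slice of its own window in which it is active. These coins may be tossed in advance, independently, and used when needed.

Suppose an open site is first active in its window in slice $s$, and its mother is quick. Either the mother is excited in slice $s$, or it is non-quiescent in slice $s-1$ and so was active in $[s-1-L_1,s-1]$. In both cases the mother is active in its own window.

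Quick open sites form a supercritical Galton–Watson tree. With probability at least $c$, they join a quick root to at least $1/\pi_{n_1}$ sites of layer $n_1$. Condition on this structure and apply Lemma 1. With probability at least $1/2$, one of those sites is active in slice $u$, so the root is active in its window. That window has length $O(\log G\log\log G)$, which proves the case $p>1/k$ of Theorem 1.

**Estimates at the critical coupling.** From now on $p=1/k$. If the daughters of a quiescent non-root site have $\psi\le z\le1$, then (2) gives $\psi\le h+z-z^2/4$ at that site. Induction upward through $j$ layers yields $\psi_x\le\max\{\varepsilon_{|x|+j},2\sqrt h\}+4/(j+4)$. In every configuration, therefore,

$$\psi_x\le\varepsilon_{|x|+\lceil\xi\rceil}+2\sqrt h+4/\xi\qquad(|x|\ge1). \tag{7}$$

Since $\varepsilon_g=(a/\xi)(g/\xi)^\nu$, one more use of (2) gives the upper bounds at $p=1/k$. The lower bounds need three tools.

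*Traces.* Take a path descending from the top of a driven subtree, or from the root, with $\psi\le\mu$ along it. Condition on $\mathcal F_{s_0}$. A refractory site last active $r$ slices ago requires $r-1$ failed recovery coins. An active site that does not emit requires a backward coin and a mother active two slices earlier. Tracing back in this way, we end at an emission, at the drive, or in the conditioned past.

Traces spanning $i$ slices have total weight $\sum_{j\le i/2}p^jq^{(i-2j-1)_+}\le C\beta^i$, for some $\beta<1$. For a set $X$ on the path, the expected number of non-quiescent sites in slice $s$ is thus at most

$$\begin{aligned}
&C|X|\mu\beta^t&&\text{from emissions after $s_0$ that are at least $t$ slices old},\\
&C|X|\beta^{s-s_0}&&\text{from the conditioned past},\\
&C\beta^t&&\text{from a drive silent in the last $t$ slices}.
\end{aligned}\tag{8}$$

An arbitrary drive contributes at most $Cp^d$ at distance $d$ from the top.

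*Hits.* On an ascending path $x_0,\dots,x_n$, a site $x_i$ with $i\ge1$ is *hit* if its input coin succeeds, or if a daughter other than $x_{i-1}$ emits with a successful forward coin. Given the earlier slices, hits are independent of each other, of the coins of $\mathcal T_{x_0}$, and of the remaining coins along the path.

When two waves travel to a common ancestor, each is a hit on the other's path where the paths merge. Events in which a wave arrives with no hit on its path are therefore disjoint for different starting sites.

*Clearing.* Suppose that the drive at $x_n$ is silent, and that at most $K$ of $x_1,\dots,x_n$ are non-quiescent in slice $s-1$. For those sites, require that:

- their persistence coins fail in slice $s$;
- their backward transmissions along the path fail in slices $s$ and $s+1$;
- their recovery coins succeed in slice $s+1$.

Also forbid hits in slices $s,\dots,s+r$. If each hit has probability at most $\mu$, all this has conditional probability at least $c^K(1-\mu)^{n(r+1)}$. Apart from a wave ascending from $x_0$, the sites $x_1,\dots,x_n$ are then inactive in these slices, and quiescent from slice $s+1$ on.

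These tools settle the case $\xi^{-2}\le h\le h_0$. By (7) and (8), a path from the root to layer $n=\lfloor c/\sqrt h\rfloor$ is quiescent in slice $u-1$ with probability at least $1/2$, if $c$ is small. An input at a site of layer $j\le n$ then reaches the root in slice $u$, without hits, with probability at least $hk^{-j}(1-C\sqrt h)^n$. Summing these disjoint events gives $f(u)\ge c\sqrt h$.

**The critical lower bound.** Let $h\le\xi^{-2}$. Put $\ell_g=\lceil B\log(1/\varepsilon_g)\rceil$, with $B$ so large that $\beta^{\ell_g/2}\le\varepsilon_g^2$. An emission in layer $g$ is *isolated* if the site did not emit in the preceding $\ell_g-1$ slices. Let $\kappa_g(u)$ be the least probability of an isolated emission in slice $u$, over drives silent in the $\ell_g$ slices ending with $u$.

**Lemma 3.** *There are $\delta,\theta,C_1>0$ such that, for $C_1\xi\le g\le\delta G$ and $n=\lceil480/\varepsilon_g\rceil$,*

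$$\kappa_g(u)\ge\min\{\kappa_{g+n}(u-1),\;\theta\varepsilon_g\}.$$

The proof is a dichotomy. On a quiet path, a wave gains weight because it can pause at any of $n$ sites. On a crowded path, the waves that would block it can serve as sources instead.

*Proof.* Write $\varepsilon=\varepsilon_g$ and fix $v$ in layer $g$. For large $C_1$ we have $n\le\xi$ and $\ell_g-\ell_{g+n}\in\{0,1\}$. By (7), for small $\delta$, emissions and hits within distance $n$ below $v$ have conditional probability at most $3\varepsilon$. The terms $o(1)$ below vanish as $\delta\to0$, and $\delta$ is chosen last.

Let $\ell=\ell_{g+n}+1$, and suppose that the drive is silent in $I=(u-\ell,u]$. Until Step 3, probabilities are conditional on $\mathcal F_{u-\ell}$. Let $Q$ be the probability that, within $I$, the site $v$ emits in slice $u$ and in no other.

By (8), choose a constant $L$ such that slices up to $u-L$ leave a trace on a given path of length $n$, in slice $u-2$ or $u-1$, with probability at most $1/200+o(1)$. Let $m$ be a constant to be fixed in Step 3. A site $w$ at distance $n-m$ below $v$ is *quiet* if

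$$P(\text{some site on the path from $w$ to $v$ emits in }(u-L,u])\le1/50,$$

and *crowded* otherwise. Let $\omega$ be the fraction of crowded sites.

For $y$ at distance $n$ below $v$, let $\varphi_y$ be the probability of an isolated emission in slice $u-1$ when the drive of $y$ is switched off in $I$. Let $\Phi_w$ be the average of $\varphi_y$ over the $k^m$ such sites below $w$.

*Step 1: quiet paths.* Let $y=x_0,\dots,x_n=v$ pass through a quiet $w$. Suppress the forward transmissions from $y$ during $I$, and let $\mathcal E_y$ be the event that, in this modified process:

1. $x_1$ transmits nothing to $y$ during $I$;
2. $v$ does not emit in $I$ before slice $u-1$;
3. $x_1,\dots,x_n$ are quiescent in slice $u-2$ and are not hit in slices $u-1$ and $u$.

The modification matters only if $y$ emits in $I$, which has probability at most $3\varepsilon\ell=o(1)$. We may thus estimate $\mathcal E_y$ in the true process.

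A backward wave present at $x_j$ in one of the two slices before $I$ needs $j$ successful coins to reach $y$. Different starting points use disjoint coins. Emissions during $I$ send a backward wave to $y$ with probability at most $3\varepsilon\ell$. So condition 1 has probability at least

$$\prod_{j\ge1}(1-2^{-j})^2-o(1)>1/13 .$$

Condition 2 fails with probability $o(1)$. Condition 3 holds if the path has no emission in $(u-L,u]$ and no older trace in slices $u-2$ and $u-1$. The lowest $m$ sites emit in that interval with probability at most $3\varepsilon mL$. Hence

$$P(\mathcal E_y)\ge\tfrac1{13}-\tfrac1{50}-\tfrac1{200}-o(1)\ge\tfrac1{20}.$$

The event $\mathcal E_y$ is independent of the undriven evolution of $\mathcal T_y$. It is also independent of the forward and persistence coins along the path in slices $u-1$ and $u$.

Suppose that $\mathcal E_y$ occurs and that the undriven $y$ has an isolated emission in slice $u-1$. Then $y$ also emits there in the true process. Let its wave climb to some $x_i$ with $1\le i<n$ and fail at the next edge. Let $x_i$ persist in slice $u$, and let the wave then climb to $v$. These disjoint choices have total probability at least $(n-1)(1-p)\varepsilon k^{-n}\ge160k^{-n}$.

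The absence of hits makes the events for different $y$ disjoint. With brackets denoting the average over $w$,

$$Q\ge8\,\langle\Phi_w\mathbf 1_{w\text{ quiet}}\rangle. \tag{9}$$

*Step 2: crowded paths.* Let $n'=\lceil c'n\rceil$. An emission at $x$, at distance $j$ below $v$, in a slice $s\in(u-L,u]$ is *regular* if:

- $j\ge n'$, and $v$ has not emitted in $I$ before slice $s$;
- in slice $s-1$, at most $K$ of the $j$ sites above $x$ are non-quiescent, and none of the first $n'$ is;
- when $s\ge u-1$, all $j$ sites are quiescent in slice $s-1$.

By (8) and a union bound, some emission on a given path violates one of the first two conditions with probability at most

$$3\varepsilon\ell+3\varepsilon n'L+3\varepsilon nL\,(C\varepsilon n'+C\varepsilon n/K).$$

This is below $1/200+o(1)$ for a small constant $c'$ and a large constant $K$. The earliest emissions in $(u-L,u]$ can violate the third condition only through an older trace. A crowded path therefore carries a regular emission with probability at least $1/200$.

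After a regular emission, clear the path above $x$, forbidding hits in slices $s,\dots,u$. Put $r=u-s$ and choose $r$ stopping sites among the first $n'-1$ sites above $x$. In each slice before $u$, let the wave climb to the next stopping site and fail at the following edge, and let that site persist. In slice $u$, let the wave climb to $v$. The way is free: if $r\ge2$, clearing has finished, and if $r\le1$, there was nothing to clear.

The total probability of these choices is at least

$$c^K(1-3\varepsilon)^{nL}\binom{n'-1}{r}(\varepsilon/2)^rk^{-j}\ge c\,k^{-j}.$$

For fixed $j$ and $s$, the events for different $x$ are disjoint. So $Q$ is at least $c$ times the average, over sites at distance $j$, of the probability of a regular emission in slice $s$. Summing over the at most $nL$ pairs $(j,s)$ gives $nLQ\ge c\,\omega/200$. Thus

$$Q\ge c_2\,\varepsilon\,\omega, \tag{10}$$

with $c_2$ independent of $m$.

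*Step 3: averaging.* Take $\theta=c_2/8$. By (9) and (10),

$$\langle\min\{\Phi_w,\theta\varepsilon\}\rangle\le Q/8+\theta\varepsilon\omega\le Q/4 .$$

Now choose $m$ with $3k^{-m}\le\theta$. Since $\varphi_y\le3\varepsilon$, the variables $W_y=1-\varphi_y/(\theta\varepsilon k^m)$ lie in $[0,1]$. Moreover, $E\varphi_y\ge\kappa:=\kappa_{g+n}(u-1)$ under every drive. Lemma 1 gives

$$E\min\{\Phi_w,\theta\varepsilon\}\ge\theta\varepsilon\Big(1-E\prod_yW_y\Big)\ge\theta\varepsilon\big(1-e^{-\kappa/(\theta\varepsilon)}\big)\ge\tfrac12\min\{\kappa,\theta\varepsilon\}.$$

Hence $EQ\ge2\min\{\kappa,\theta\varepsilon\}$.

If $\ell_g=\ell-1$, we have assumed one more silent slice than the definition of $\kappa_g$ provides. Requiring the backward coin into $v$ to fail in that slice has the same effect, and has probability at least $1/2$. ∎

To start the recursion, take $\delta G<g\le\delta G+\xi$, where $\ell_g$ is bounded. By (6), a given daughter of $v$ is active in slice $u-\ell_g-2$ with probability at least $c$. Let it persist through slice $u$ and transmit in that slice. In the intervening slices, let all coins of $v$ fail except its recovery coins, which succeed. This shows $\kappa_g\ge c$.

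Lemma 3 now gives $\kappa_g\ge c\,\varepsilon_g$ down to layer $n=\lceil C_1\xi\rceil$, where $\varepsilon_n$ is of order $1/\xi$.

It remains to reach the root from a site $y$ of layer $n$. Let $I$ be the $\ell_n$ slices ending with $u$, condition on the earlier slices, and suppress the forward transmissions from $y$ in $I$. As in Step 1, and by (8), the following holds with probability at least $1/20$ for a large constant $K$: the site $y$ receives nothing from its mother in $I$ up to slice $u-3$, and at most $K$ sites above it are non-quiescent in that slice.

Clear the path from slice $u-2$ on. With probability at least $c$, the site $y$ then receives nothing from its mother in all of $I$, and the path above it is quiescent in slice $u-1$ and is not hit in slice $u$. Independence and disjointness give

$$f(u)\ge c\,k^{-n}\sum_{|y|=n}\kappa_n(u)\ge c/\xi .$$

This completes the proofs of Theorems 1 and 2.

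**The critical amplitude.** Call a sequence of driven subtrees $\mathcal T_v$ and slices $u$ *admissible* if:

- $h\to0$, $h\xi^2\to\infty$ and $u/G\to\infty$;
- $|v|\ge1$ and $|v|\sqrt h$ is bounded;
- the drive is silent in the last $\ell=\lceil h^{-1/4}\rceil$ slices.

Within distance $O(h^{-1/2})$ of $v$, persistence probabilities are $o(\sqrt h)$, and (7) eventually gives $\psi\le3\sqrt h$. Let $M_-$ and $M_+$ be the infimum and supremum of all limit points of $E\psi_v/\sqrt h$ along admissible sequences. We show that they coincide.

*Concentration.* Let $w$ lie at distance between $\ell$ and $h^{-1/2}$ below $v$, and take a slice within bounded distance of $u$. We claim that the distance from $\psi_w/\sqrt h$ to $[M_-,M_+]$ tends to zero in probability, uniformly in $w$.

Fix $j$. For $y$ at distance $j$ below $w$, let $\tilde\psi_y$ be the value of $\psi_y$ when the drive of $y$ is switched off in the last $\ell$ slices. Under every drive, $E\tilde\psi_y/\sqrt h$ is within $o(1)$ of $[M_-,M_+]$.

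Apply Lemma 1 to $\exp(\pm\lambda\tilde\psi_y/\sqrt h)$ and use Hoeffding's lemma. The average of $\tilde\psi_y/\sqrt h$ lies farther than a fixed $z$ from that interval with probability at most $2e^{-cz^2k^j}$.

By (8), with probability $1-o(1)$ the top $j$ layers of $\mathcal T_w$ are quiescent throughout the last $\ell+2$ slices. In that case $\psi_y=\tilde\psi_y$, and by (2), $\psi_w$ equals their average up to $O(jh)$. Letting $j\to\infty$ proves the claim.

*Balance.* Fix a small $r>0$ and let $n=\lfloor r/\sqrt h\rfloor$. Let $v=z_0,\dots,z_n$ be a uniformly random descending path. Let $\mathcal A$ be the event that $z_0,\dots,z_{n-1}$ are quiescent in slice $u-1$. By (8), $P(\mathcal A^c)=O(r)$.

Expand (2) to second order and iterate along the path. With $\chi=(k-1)/(2k)$,

$$\frac{E\psi_v}{\sqrt h}=r+\frac{E[\psi_{z_n}\mathbf 1_{\mathcal A}]}{\sqrt h}-\frac{\chi}{\sqrt h}\sum_{j<n}E[\psi_j'\psi_j'']+O(r^2)+o(1). \tag{11}$$

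Here $\psi_j'$ and $\psi_j''$ belong to two distinct random daughters of $z_j$. Active sites contribute only $o(1)$, because each is active with probability $O(\sqrt h)$ and persists with probability $o(\sqrt h)$. Stopping the expansion earlier shows that $E\psi_{z_j}=E\psi_v+O(r\sqrt h)$ for all $j\le n$.

*Blocking.* Fix $L$. Emissions more than $L$ slices old contribute $O(r\beta^L)$ to $P(\mathcal A^c)$. Within the last $L$ slices, the events that a site on the path persists or that $z_n$ emits have probability $o(1)$. Two hits, or one hit on a path that is not already quiescent, have probability $O(L^2r^2)$. It remains to consider a single hit on a quiescent path.

That hit excites a geometric run of sites upward, all in the same slice, and an independent geometric run downward, whose $j$th site fires $2j$ slices later. Each excited site is non-quiescent for at most $i$ slices with probability $r_i$, and always for at least two. The path is therefore blocked during an interval of slices.

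The upward run, including the hit site, clears within $i$ slices with probability $U_i$. The downward run does so with probability $D_i$. Away from the ends of the path, the blocked interval thus has mean length $\Lambda$.

By the concentration claim, the expected number of hits per slice is within $o(1)$ of $[2\chi rM_-,2\chi rM_+]$. Summing over the slice of the hit gives

$$2\chi\Lambda M_-\,r\le P(\mathcal A^c)\le2\chi\Lambda M_+\,r, \tag{12}$$

up to errors $O(r\beta^L+L^2r^2)+o(1)$.

*Conclusion.* Choose an admissible sequence along which $E\psi_v/\sqrt h$ converges to within $r^2$ of $M_+$. For $\ell\le j\le n$, the variable $\psi_{z_j}/\sqrt h$ has mean at least $M_+-O(r)$, and it is asymptotically at most $M_+$. It is therefore within $O(r)$ of $M_+$ in mean absolute value. Hence $E[\psi_j'\psi_j'']=(M_+^2+O(r))h$ for $\ell\le j<n$, while the first $\ell$ terms of (11) are negligible.

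Insert this and (12) into (11), divide by $r$, and let $r\to0$ and then $L\to\infty$. Doing the same for $M_-$, we obtain

$$\chi M_+^2+2\chi\Lambda M_-M_+\;\le\;1\;\le\;\chi M_-^2+2\chi\Lambda M_-M_+ .$$

It follows that $M_-=M_+=[\chi(1+2\Lambda)]^{-1/2}$.

Finally, the root is quiescent throughout the last $\ell+2$ slices with probability $1-o(1)$. Its daughters may therefore be given silent drives at a cost $o(\sqrt h)$. By (2), $f(u)/\sqrt h\to(1+1/k)M_+$ uniformly in $u\ge G^2$. This proves Theorem 3.
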